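\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=25mm]{geometry}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\W}{\mathbb{W}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\dto}{\overset{\mathcal D}{\longrightarrow}}
\allowdisplaybreaks

\begin{document}

\title{A uniform limit theorem for the self-normalized Wilcoxon change-point test under arbitrary Gaussian subordination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the asymptotic distribution of the self-normalized Wilcoxon change-point statistic for subordinated Gaussian time series, with no condition on the Hermite rank, the Hermite coefficients or the memory parameter. Under the hypothesis, the statistic behaves like a functional of an antisymmetric bilinear form in Hermite processes plus an independent Brownian bridge. The approximation holds in Kolmogorov distance, uniformly over all measurable transformations for which the largest marginal atom stays away from one. Ties are allowed, trimming is not needed, and every limit distribution has a density. We also approximate the power function uniformly, characterize the detectable level shifts, and show that the new limit processes occur already for Hermite rank one.
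\end{abstract}

\section{Introduction}

Suppose that we observe $X_i=\mu_i+\varepsilon_i$, $i=1,\dots,n$, with unknown levels $\mu_i$ and stationary noise
\[
\varepsilon_i=G(\zeta_i),\qquad \zeta_i=(\xi_i,\eta_i).
\]
Here $G$ is a measurable real function and $(\xi_i)$ is a stationary Gaussian sequence with standard normal marginals. Its autocovariances satisfy
\begin{equation}\label{rho}
\rho(k)\sim k^{-D}L(k),\qquad k\to\infty,
\end{equation}
with $D>0$ and $L$ positive and slowly varying; long-range dependence corresponds to $D<1$. The $\eta_i$ are i.i.d.\ uniform on $(0,1)$ and independent of $(\xi_i)$. The usual subordination model is the case $G=G(\xi)$, and the second argument allows for stochastic volatility. We write $F$ for the distribution function of $\varepsilon_1$. No moments are required.

The hypothesis $H:\mu_1=\dots=\mu_n$ is to be tested against a level shift at an unknown time. Wilcoxon-type tests are built from
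\[
W_{k,n}=\sum_{i=1}^k\sum_{j=k+1}^n h(X_i,X_j),\qquad h(x,y)=\tfrac12\sgn(y-x),
\]
and we put $W_n(\lambda)=n^{-2}W_{\lfloor n\lambda\rfloor,n}$ for $0\le\lambda\le1$. Let $H_q$ be the $q$-th Hermite polynomial, let $J_q(x)=\E(H_q(\xi_1)1_{\{\varepsilon_1\le x\}})$, and let the Hermite rank $m$ be the least $q\ge1$ with $J_q\not\equiv0$. For $G=G(\xi)$, continuous $F$ and $mD<1$, \citet{DRT13} proved that under $H$
\begin{equation}\label{old}
\rho(n)^{-m/2}W_n(\lambda)\dto\frac1{m!}\bigl(Z_m(\lambda)-\lambda Z_m(1)\bigr)\int J_m\,dF ,
\end{equation}
where $Z_m$ is a Hermite process. \citet{B16} removed the unknown scaling by the self-normalization of \citet{SZ10} and \citet{S11}. Her main result, Theorem~1 of that paper, gives the limit of the trimmed self-normalized statistic provided that
\begin{equation}\label{cond}
F\text{ is continuous},\qquad mD<1,\qquad \int J_m\,dF\neq0 .
\end{equation}
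Later work added ties and subsampling \citep{BW18}, general scores and untrimmed statistics \citep{BW22}, and stochastic volatility \citep{BK19}. These papers rest on the first-order reduction principle of \citet{DT89}, so they do not identify the limit when the first-order term vanishes. This happens in a standard model: \citet{BK19} observe that the integral in \eqref{old} is zero for stochastic volatility with normal innovations.

\citet{DRW17} took a different route and expanded the kernel of a two-sample $U$-statistic in bivariate Hermite polynomials. They obtained products of Hermite processes as limits, assuming that the normalized coefficients are absolutely summable. They also showed that the Wilcoxon kernel violates this assumption, and suggested that it could be weakened. The rank $r$ used below, and the form of the limit when $rD<1$, are theirs.

All these results concern a fixed $G$. Hermite ranks, however, are unstable under small perturbations; see \citet{BT19}, who study partial sums near a higher rank. One therefore also needs to know what happens when a coefficient is small but not zero.

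We remove all three conditions in \eqref{cond} and prove one approximation that is uniform in $G$ (Theorem~\ref{main}). The limits for fixed $G$ follow as a corollary. Theorem~\ref{power} treats alternatives, and Theorem~\ref{real} shows which coefficients can occur. Section~3 contains examples and Section~4 the proofs.

\section{Main Results}

Let $R_i=\frac{n+1}2-\sum_{j=1}^nh(X_i,X_j)$ be the mid-rank of $X_i$, let $\bar R_{j,k}$ be the average of $R_j,\dots,R_k$, and put $S_t(j,k)=\sum_{i=j}^t(R_i-\bar R_{j,k})$. Fix $0\le\tau_1<\tau_2\le1$. The statistic of \citet{B16}, computed from mid-ranks, is
\[
T_n=\max_{\substack{\lfloor n\tau_1\rfloor\le k\le\lfloor n\tau_2\rfloor\\ 1\le k<n}}T_{k,n},\qquad
T_{k,n}=\frac{|S_k(1,n)|}{\bigl\{\frac1n\sum_{t=1}^kS_t^2(1,k)+\frac1n\sum_{t=k+1}^nS_t^2(k+1,n)\bigr\}^{1/2}},
\]
with $0/0=0$ and $x/0=\infty$ for $x>0$. Its continuous counterpart is the scale invariant functional
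\[
\Psi(w)=\sup_{\tau_1\le\lambda\le\tau_2}\Psi_\lambda(w),\qquad
\Psi_\lambda(w)=\frac{|w(\lambda)|}{\|w-w(\lambda)\Lambda_\lambda\|_{L^2[0,1]}},\qquad
\Lambda_\lambda(s)=\min\Bigl\{\frac s\lambda,\frac{1-s}{1-\lambda}\Bigr\},
\]
where $\Lambda_0(s)=1-s$ and $\Lambda_1(s)=s$.

Let $N\ge0$ be the largest integer with $ND<1$. Put $Z_0(\lambda)=\lambda$, and for $1\le q\le N$ define the Hermite processes
\[
Z_q(\lambda)=\mathcal I_q\Bigl(\int_0^\lambda\varphi_s^{\otimes q}\,ds\Bigr),\qquad \varphi_s(x)=C_D\,(s-x)_+^{-(1+D)/2}.
\]
The $\mathcal I_q$ are multiple Wiener--It\^o integrals with respect to a single white noise on $\mathbb R$, and $C_D>0$ is such that $\int\varphi_s\varphi_t=|s-t|^{-D}$. Let $B$ be a standard Brownian bridge independent of this white noise.

For independent copies $\zeta=(\xi,\eta)$ and $\zeta'=(\xi',\eta')$ of $\zeta_1$, set
\[
a_{pq}=\E\bigl(h(G(\zeta),G(\zeta'))H_p(\xi)H_q(\xi')\bigr)=-a_{qp},\qquad g(z)=\E h(G(\zeta),G(z)),
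\]
\[
s_n^2=\Var\sum_{i=1}^n\Bigl(g(\zeta_i)-\sum_{q=0}^N\frac{a_{0q}}{q!}H_q(\xi_i)\Bigr).
\]
For $n$ so large that $\rho(n)>0$, the approximating process and its scale are
\begin{align}
\W_n(\lambda)&=\sum_{p,q=0}^N\frac{a_{pq}}{p!\,q!}\,\rho(n)^{\frac{p+q}2}Z_p(\lambda)Z_q(1)+\frac{s_n}nB(\lambda),\label{approx}\\
b_n&=\sum_{p,q=0}^N\frac{|a_{pq}|}{p!\,q!}\,\rho(n)^{\frac{p+q}2}+\frac{s_n}n.\notag
\end{align}
Let $\mathcal C$ be the compact set of all $\bc=((c_{pq})_{0\le p,q\le N},c_*)$ with $c_{pq}=-c_{qp}$, $c_*\ge0$ and $c_*+\sum|c_{pq}|=1$, and put
\[
W^{\bc}(\lambda)=\sum_{p,q=0}^Nc_{pq}Z_p(\lambda)Z_q(1)+c_*B(\lambda).
\]
Dividing the coefficients in \eqref{approx} by $b_n$ gives $\bc_n\in\mathcal C$ with $\W_n=b_nW^{\bc_n}$. Finally, for $0\le\beta<1$, let $\mathcal G_\beta$ be the class of all measurable $G$ with $\max_xP(G(\zeta)=x)\le\beta$. Every $G$ that is not almost surely constant belongs to some $\mathcal G_\beta$.

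\begin{Thm}\label{main}
Assume \eqref{rho} with any $D>0$, and let $0\le\beta<1$. Under the hypothesis $H$,
\[
\lim_{n\to\infty}\ \sup_{G\in\mathcal G_\beta}\ \sup_{x\in\mathbb R}\ \bigl|P(T_n\le x)-P(\Psi(\W_n)\le x)\bigr|=0 .
\]
If $G=G_n\in\mathcal G_\beta$ and $\bc_n\to\bc$ along a subsequence, then along that subsequence $W_n/b_n\dto W^{\bc}$ in $D[0,1]$ and $T_n\dto\Psi(W^{\bc})$. For every $\bc\in\mathcal C$, the variable $\Psi(W^{\bc})$ is finite and has a Lebesgue density.
\end{Thm}

For fixed $G$, the dominant part of \eqref{approx} is determined by
\[
r=\inf\{p+q:a_{pq}\ne0\}\in\mathbb N\cup\{\infty\},\qquad
W^*(\lambda)=\sum_{\substack{p+q=r\\ p,q\le N}}\frac{a_{pq}}{p!\,q!}Z_p(\lambda)Z_q(1).
\]

\begin{Cor}\label{fixed}
Let $G$ be fixed and not almost surely constant, and let $H$ hold.
\begin{enumerate}
\item[(i)] If $rD<1$, then $T_n\dto\Psi(W^*)$.
\item[(ii)] If $rD>1$, or if $rD=1$ and $a_{r0}\ne0$, then $T_n\dto\Psi(B)$.
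\item[(iii)] If $rD=1$ and $a_{r0}=0$, then $s_n^2/n\to\sigma^2\in(0,\infty)$. Along every subsequence on which $L(n)\to\ell\in[0,\infty]$, we have $T_n\dto\Psi(\ell^{r/2}W^*+\sigma B)$, to be read as $\Psi(W^*)$ if $\ell=\infty$.
\end{enumerate}
\end{Cor}

If $F$ is continuous and $J_0=F$, then $a_{pq}=\int J_p\,dJ_q$ for $p+q\ge1$. Hence $r\ge m$, and for finite $m$ equality holds exactly when $\int J_m\,dF\ne0$. In that case $W^*(\lambda)$ is a multiple of $Z_m(\lambda)-\lambda Z_m(1)$. Thus Theorem~1 of \citet{B16} is contained in the case $r=m$ of (i).

Corollary~\ref{fixed} and the existence of a density also supply the two properties of the statistic, convergence and a continuous limit law, that \citet[Theorem~1]{BW18} require for subsampling to be consistent in Kolmogorov distance.

We turn to a level shift $\mu_i=\mu+\Delta1_{\{i>\lfloor n\tau\rfloor\}}$. Put
\[
\theta(\Delta)=\E h(G(\zeta),G(\zeta')+\Delta),\qquad \delta_\tau=\tau(1-\tau)\Lambda_\tau .
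\]

\begin{Thm}\label{power}
Assume \eqref{rho}, and let $0\le\beta<1$ and $\tau\in[\tau_1,\tau_2]\cap(0,1)$. For every $x\in\mathbb R$,
\[
\lim_{n\to\infty}\ \sup_{G\in\mathcal G_\beta}\ \sup_{\Delta\in\mathbb R}\ \bigl|P(T_n>x)-P\bigl(\Psi(\W_n+\theta(\Delta)\delta_\tau)>x\bigr)\bigr|=0 .
\]
For arbitrary sequences $G_n\in\mathcal G_\beta$ and $\Delta_n$, we have $T_n\to\infty$ in probability if and only if $|\theta(\Delta_n)|/b_n\to\infty$.
\end{Thm}

Since $2|\theta(\Delta)|=P(-|\Delta|<G(\zeta')-G(\zeta)\le|\Delta|)>0$ for $\Delta\neq0$, every fixed shift is detected. If $F$ has a density $f\in L^2$, then $\theta(\Delta)\sim\Delta\int f^2$ as $\Delta\to0$. For fixed $G$, the detection boundary is then of order $\rho(n)^{r/2}$ if $rD<1$, and of order $n^{-1/2}$ if $rD>1$. When $mD<1$ and $r>m$, this is smaller than the order $\rho(n)^{m/2}$ of the local alternatives in \citet{DRT17} and \citet{B16}.

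Near zero, antisymmetry is the only constraint on a finite array of the coefficients $a_{pq}$. This holds even in the usual subordination model with Hermite rank one.

\begin{Thm}\label{real}
For every $K\in\mathbb N$ there is $\epsilon_K>0$ with the following property. Let $F$ be a continuous distribution function, and let $(\tilde a_{pq})_{0\le p,q\le K}$ be antisymmetric with $\max|\tilde a_{pq}|\le\epsilon_K$. Then there is a transformation $G=G(\xi)$ with marginal distribution $F$, with $m=1$, and with $a_{pq}=\tilde a_{pq}$ for $0\le p,q\le K$.
\end{Thm}

In particular, every finite $r$ occurs with $m=1$, and so does every process of the form $W^*$, up to a positive factor. Combining Theorems~\ref{main} and~\ref{real} gives the worst-case size of the test.

\begin{Cor}\label{size}
Suppose that $1/D\notin\mathbb N$, and let $\mathcal C_0=\{\bc\in\mathcal C:c_{pq}=0\text{ for }p+q>N\}$. Under $H$, for every $x$,
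\[
\lim_{n\to\infty}\sup_{G\in\mathcal G_\beta}P(T_n>x)=\max_{\bc\in\mathcal C_0}P(\Psi(W^{\bc})>x).
\]
The limit is the same if $G=G(\xi)$ is restricted to have $m=1$ and a given continuous marginal distribution.
\end{Cor}

The right-hand side depends on the model only through $D$. It determines the smallest critical value that is asymptotically valid uniformly in $G$. In all our results $\rho$ is fixed, and no rate of convergence is claimed.

\section{Examples}

\textit{Stochastic volatility.} Let $\varepsilon_i=e^{\xi_i}\Phi^{-1}(\eta_i)$, where $\Phi$ is the standard normal distribution function. Then $m=1$, because $\Phi(xe^{-\xi})$ is strictly monotone in $\xi$ for $x\ne0$. Replacing $(\eta,\eta')$ by $(1-\eta,1-\eta')$ changes the sign of $h(G(\zeta),G(\zeta'))$, so all $a_{pq}$ vanish. Hence $T_n\dto\Psi(B)$ for every $D$, and shifts are detected as soon as $\sqrt n|\Delta_n|\to\infty$. This identifies the limit in the degenerate case noted by \citet{BK19}, for the model without leverage.

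\medskip
\textit{A product limit.} Let $D<1/3$. Theorem~\ref{real} gives a $G$ with standard normal marginal distribution, $m=1$, $a_{01}=a_{02}=a_{03}=0$ and $a_{12}\ne0$. For this $G$,
\[
T_n\dto\Psi\bigl(Z_1(\cdot)Z_2(1)-Z_2(\cdot)Z_1(1)\bigr),
\]
which involves both fractional Brownian motion and the Rosenblatt process. For $D=1/3$, the same $G$ falls under case (iii) of Corollary~\ref{fixed}.

\medskip
\textit{The classical limit fails without \eqref{cond}.} Let $D<1$ and $Z_1^\circ(\lambda)=Z_1(\lambda)-\lambda Z_1(1)$. We check that $\Psi(B)$, the limit in the first example, differs in law from the rank-one limit $\Psi(Z_1^\circ)$.

Each $\Lambda_\lambda$ is affine on $[0,\frac12]$ or on $[\frac12,1]$. On either half, the squared $L^2$-distance of $B$ from the affine functions is a sum of independent $\chi^2_1$ variables whose $j$-th weight is at least $C^{-1}j^{-2}$. It is therefore below $1/x$ with probability at most $Ce^{-x/C}$. Together with the Gaussian tail of $\|B\|_\infty$, this gives $P(\Psi(B)>x)\le Ce^{-x/C}$.

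Now fix $\lambda\in(\tau_1,\tau_2)$. The function $\Lambda_\lambda$ lies in the Cameron--Martin space of $Z_1$, because $\int_a^1\varphi_s(x)(x-a)^{-(1-D)/2}dx$ is a constant multiple of $1_{\{s>a\}}$ on $[0,1]$. The Cameron--Martin formula and the small ball estimate for fractional Brownian motion \citep{MR95} give
\[
P(\|Z_1-y\Lambda_\lambda\|_\infty\le u)\ge\exp\bigl(-Cy^2-Cu^{-2/(2-D)}\bigr),\qquad 0<u\le1 .
\]
On this event $\Psi(Z_1^\circ)\ge(y-2u)/(4u)$. Taking $y=x^{1/(3-D)}$ and $u=y/(5x)$ yields $P(\Psi(Z_1^\circ)>x)\ge\exp(-Cx^{2/(3-D)})$ for large $x$. Since $2/(3-D)<1$, the two laws differ.

\section{Proofs}

Constants $C$ do not depend on $n$, $G$ or $\Delta$. Let $\pi$ be the law of $\zeta_1$, and regard the $H_q$ as elements of $L^2(\pi)$ that depend on the first coordinate. Put
\[
\Pi f=\sum_{q=0}^N\frac{\langle f,H_q\rangle}{q!}H_q,\qquad Qf=f-\Pi f,\qquad \Sigma_I(f)=\sum_{i\in I}f(\zeta_i).
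\]
The letters $I$ and $I'$ denote intervals in $\{1,\dots,n\}$. Note that $\langle g,H_q\rangle=a_{0q}$. For hypercontractivity and the product formula for multiple integrals we refer to \citet{NP12}. We also use the following three facts.

\medskip
(F1) \textit{For each $k$, the covariance matrices of $k$ distinct variables $\xi_i$ have eigenvalues bounded away from zero.} Since $\rho(k)\to0$, the spectral measure has no atoms, so each of these matrices is nonsingular. Any sequence of $k$-tuples has a subsequence along which every gap is constant or tends to infinity. Along it the matrices converge to a block diagonal matrix with nonsingular blocks, which proves the claim. In particular, $\sup_{k\ne0}|\rho(k)|<1$.

\medskip
(F2) For $i\ne j$ and $f,f'\in L^2(\pi)$,
\[
\E f(\zeta_i)f'(\zeta_j)=\sum_{q\ge0}\frac{\langle f,H_q\rangle\langle f',H_q\rangle}{q!}\rho(i-j)^q .
\]
Since $(N+1)D\ge1$, the Rademacher--Menshov inequality gives, for $\epsilon>0$ and $p\le N$,
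\begin{equation}\label{max}
\bigl\|\max_I|\Sigma_I(H_p)|\bigr\|_2\le C_\epsilon n^{1-\frac{pD}2+\epsilon},\qquad
\bigl\|\max_I|\Sigma_I(Qf)|\bigr\|_2\le C_\epsilon n^{\frac12+\epsilon}\|f\|_2 .
\end{equation}

(F3) Let $Z_{n,q}(\lambda)=n^{-1}\rho(n)^{-q/2}\sum_{i\le n\lambda}H_q(\xi_i)$. Then $(Z_{n,q})_{q\le N}\dto(Z_q)_{q\le N}$ in $D[0,1]^{N+1}$; see \citet[Theorems 3.3 and 3.11 and Appendix A of the arXiv version]{BT13}. The process $Z_q$ has stationary increments and is self-similar with index $1-qD/2$. By hypercontractivity and Kolmogorov's criterion, it is H\"older continuous of every smaller order.

\bigskip
The proof of Theorem~\ref{main} requires four lemmas. The first replaces the summability condition of \citet{DRW17}. Let $h_\Delta(z,z')=h(G(z),G(z')+\Delta)$, and put
\[
a_{pq}(\Delta)=\langle h_\Delta,H_p\otimes H_q\rangle,\qquad u_\Delta=\int h_\Delta(\cdot,z')\,\pi(dz'),\qquad v_\Delta=\int h_\Delta(z,\cdot)\,\pi(dz).
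\]

\begin{Lem}\label{expansion}
For disjoint intervals $I$ and $I'$,
\[
\sum_{i\in I}\sum_{j\in I'}h_\Delta(\zeta_i,\zeta_j)=\sum_{p,q=0}^N\frac{a_{pq}(\Delta)}{p!\,q!}\Sigma_I(H_p)\Sigma_{I'}(H_q)+|I'|\,\Sigma_I(Qu_\Delta)+|I|\,\Sigma_{I'}(Qv_\Delta)+\mathcal R_{I,I'},
\]
where $\E\max_{I,I'}|\mathcal R_{I,I'}|\le Cn^{3/2-\gamma}$ and $\gamma=\min\{D,1\}/4$.
\end{Lem}

\textit{Proof of Lemma \ref{expansion}.}
Apply $\Pi+Q$ to both arguments of $h_\Delta$. The part $(\Pi\otimes\Pi)h_\Delta$ gives the first sum. Next, $(Q\otimes\Pi)h_\Delta=\sum_{q\le N}Qu^{(q)}\otimes H_q$ with $u^{(0)}=u_\Delta$ and $\|u^{(q)}\|_2\le1$. By \eqref{max}, the terms with $q\ge1$ contribute at most $Cn^{3/2-D/2+2\epsilon}$ to the expected maximum. The part $(\Pi\otimes Q)h_\Delta$ is treated in the same way.

It remains to bound the contribution of $(Q\otimes Q)h_\Delta$. Partition $\mathbb R$ into the points $F^{-1}(j/n^2)$, $1\le j<n^2$, and the complementary open intervals. There are at most $2n^2$ cells, and each open cell has $F$-measure at most $n^{-2}$. Number the cells in increasing order, and let $\iota(z)$ and $\iota'(z')$ be the numbers of the cells containing $G(z)$ and $G(z')+\Delta$. Then
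\[
h_\Delta(z,z')=\tfrac12\sgn(\iota'(z')-\iota(z))+h^\circ(z,z'),
\]
where $h^\circ$ vanishes unless both values lie in the same open cell. Thus $\|h^\circ\|_{L^2(\pi\otimes\pi)}\le1/n$.

For $i\ne j$, Mehler's formula shows that the density of $(\zeta_i,\zeta_j)$ with respect to $\pi\otimes\pi$ has squared $L^2$-norm $(1-\rho(i-j)^2)^{-1}\le C$. Therefore
\[
\sum_{i\ne j}\E|(Q\otimes Q)h^\circ(\zeta_i,\zeta_j)|\le Cn^2\|h^\circ\|_2\le Cn .
\]

Finally, let $E$ run through the dyadic blocks of cell numbers, with left and right halves $E_-$ and $E_+$. Then
\[
\sgn(\iota'-\iota)=\sum_E\bigl(1_{E_-}(\iota)1_{E_+}(\iota')-1_{E_+}(\iota)1_{E_-}(\iota')\bigr).
\]
There are $O(\log n)$ levels, and the blocks of one level are disjoint. By the Cauchy--Schwarz inequality, this is a finite sum $\sum_lf_l\otimes f_l'$ with $\sum_l\|f_l\|_2\|f_l'\|_2\le C\log n$. By \eqref{max}, its image under $Q\otimes Q$ contributes at most $Cn^{1+2\epsilon}\log n$. A small $\epsilon$ completes the proof.
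\hfill$\Box$

\bigskip
Let $M$ be the least integer with $MD>1$, and fix $D'<D$ such that $\alpha:=MD'\in(1,2)$. For $\mathbf i=(i_1,\dots,i_k)\in\{1,\dots,n\}^k$, put
\[
t_a=\Bigl(1+\min_{b\ne a}|i_a-i_b|\Bigr)^{-D'/2},
\]
with $t_1=n^{-D'/2}$ if $k=1$. In all cases $t_a\ge n^{-D'/2}$. The next lemma is a relative of the moment bounds of \citet{T77} and \citet{BS13}.

\begin{Lem}\label{moment}
(a) If $f_a\in L^{2k}(\pi)$ is orthogonal to $H_q$ for all $0\le q<m_a$, then
\[
\Bigl|\E\prod_{a=1}^kf_a(\zeta_{i_a})\Bigr|\le C\prod_{a=1}^kt_a^{m_a}\|f_a\|_{2k},
\]
where $C$ depends only on $\rho$, $D'$, $k$ and the $m_a$.

(b) We have $\sum_{\mathbf i\in I^k}\prod_at_a^M\le C|I|^{k/2}$. Call $\mathbf i$ $K$-paired if its entries can be split into pairs with distances at most $K$ within pairs and more than $\sqrt n$ between pairs. For fixed $K$, the sum over those $\mathbf i\in\{1,\dots,n\}^k$ that are not $K$-paired is at most $(CK^{1-\alpha}+o(1))n^{k/2}$.
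\end{Lem}

\textit{Proof of Lemma \ref{moment}.}
(a) For $a\ne b$ we have $|\rho(i_a-i_b)|\le C\min\{t_a,t_b\}^2$. Take $0<\epsilon<\epsilon_0:=(2k-1)^{-1/2}$, and let $A=\{a:t_a\le\epsilon^2\}$. An index $i_a$ with $a\in A$ occurs only once in $\mathbf i$. Put $\omega_a=t_a/\epsilon\le\epsilon$ for $a\in A$, and $\omega_a=1$ otherwise.

Consider the matrix, indexed by the distinct $i_a$, with unit diagonal and off-diagonal entries $\rho(i_a-i_b)/(\omega_a\omega_b)$. Each off-diagonal entry involving an element of $A$ is at most $C\epsilon^2$ in absolute value, and the other entries are the original covariances. By (F1), we can fix $\epsilon$, independently of $\mathbf i$, so that this matrix is positive definite. Let $\xi'$ be a centred Gaussian vector with this covariance matrix. Then $(\xi_{i_a})_a$ has the same law as
\[
\bigl(\omega_a\xi'_{i_a}+(1-\omega_a^2)^{1/2}\xi_a''\bigr)_a,
\]
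where the $\xi_a''$ are further independent standard normal variables.

For $a\in A$, integrate out $\xi_a''$ and $\eta_{i_a}$. This replaces $f_a(\zeta_{i_a})$ by $O_{\omega_a}\bar f_a(\xi'_{i_a})$, where $\bar f_a=\int_0^1f_a(\cdot,y)\,dy$ and $O_\omega H_q=\omega^qH_q$. Hypercontractivity gives
\[
\|O_{\omega_a}\bar f_a\|_{2k}\le\|O_{\omega_a/\epsilon_0}\bar f_a\|_2\le(\omega_a/\epsilon_0)^{m_a}\|f_a\|_2 .
\]
For $a\notin A$ we have $1\le(t_a/\epsilon^2)^{m_a}$. H\"older's inequality now proves (a).

(b) The case $k=1$ follows from $\alpha>1$. For $k\ge2$, join each $a$ to the $b\neq a$ minimizing $|i_a-i_b|$, breaking ties by a fixed ordering of the unordered pairs. Each component of this graph is a tree with exactly one pair of mutual nearest neighbours.

Fix the graph and these pairs, and sum over the indices starting from the leaves. A vertex outside the mutual pairs contributes at most $C\sum_{d\le|I|}d^{-\alpha/2}\le C|I|^{1-\alpha/2}$. A mutual pair contributes at most $C|I|\sum_dd^{-\alpha}\le C|I|$. Since $1-\alpha/2<1/2$, the first bound follows, and graphs other than perfect matchings contribute $o(n^{k/2})$.

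For a perfect matching, the tuples with some pair at distance greater than $K$ contribute at most $CK^{1-\alpha}n^{k/2}$. Among the remaining tuples, only $O(n^{(k-1)/2})$ have two pairs within distance $\sqrt n$.
\hfill$\Box$

\bigskip
Put $B_n(\lambda)=s_n^{-1}\sum_{i\le n\lambda}Qg(\zeta_i)$. For a fixed function of $\xi$, results like the next one are due to \citet{BM83}, \citet{BT13}, \citet{NNP16} and \citet{NN20}. We need a version in which the function varies arbitrarily with $n$, so that its Hermite expansion cannot be truncated.

\begin{Lem}\label{clt}
There is $C_\beta<\infty$ such that $s_n^2\ge n/C_\beta$ for all $n$ and all $G\in\mathcal G_\beta$. For every sequence $G_n\in\mathcal G_\beta$,
\[
(Z_{n,0},\dots,Z_{n,N},B_n)\dto(Z_0,\dots,Z_N,\tilde B),
\]
where $\tilde B$ is a standard Brownian motion independent of $(Z_q)_{q\le N}$.
\end{Lem}

\textit{Proof of Lemma \ref{clt}.}
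Choose $K>N$ with $\sum_{k\ne0}|\rho(k)|^K\le\frac12$, and let $\tilde g$ be $g$ minus its projection on $H_0,\dots,H_{K-1}$. By (F2), $s_n^2\ge n\|\tilde g\|_2^2/2$. The function $g$ is the mid-distribution function of $F$ evaluated at $G$, minus $\frac12$. Hence
\[
|g|\le\tfrac12,\qquad \E g(\zeta)=0,\qquad \|g\|_2^2=\tfrac1{12}\Bigl(1-\sum_xP(\varepsilon_1=x)^3\Bigr)\ge\tfrac1{12}(1-\beta^2).
\]
If $\|\tilde g\|_2\to0$ along a sequence in $\mathcal G_\beta$, then a subsequence of the functions $g$ would converge in $L^2$ to a bounded, non-constant polynomial. This is impossible, which proves the first assertion.

Let $\kappa=N+1$. If $\kappa D=1$, put $\ell_n=\sum_{|k|<n}|\rho(k)|^\kappa$ and $\hat g_n=\langle g,H_\kappa\rangle/\kappa!$. In this case $\sum_{\epsilon n<k<n}\rho(k)^\kappa\sim n\rho(n)^\kappa\log(1/\epsilon)$ for every $\epsilon\in(0,1)$, so
\begin{equation}\label{kar}
n\rho(n)^\kappa=o(\ell_n).
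\end{equation}
If $\kappa D>1$, put $\ell_n=1$ and $\hat g_n=0$. In both cases $f_n=Qg-\hat g_nH_\kappa$ is orthogonal to $H_0,\dots,H_{M-1}$, and the sequence $(f_n)$ is bounded in every $L^k(\pi)$.

For step functions $\phi$ and $\tilde\phi$ on $[0,1]$, define
\[
V_n=\frac1{\sqrt n}\sum_{i=1}^n\phi(\tfrac in)f_n(\zeta_i),\quad
Y_n=\frac1{\sqrt{n\ell_n}}\sum_{i=1}^n\phi(\tfrac in)H_\kappa(\xi_i),\quad
U_n=\frac1{n\rho(n)^{1/2}}\sum_{i=1}^n\tilde\phi(\tfrac in)\xi_i .
\]
We set $Y_n=0$ if $\kappa D>1$, and $U_n=0$ if $D\ge1$. All three variances are bounded. We show by the method of moments that the three variables are asymptotically independent and normal.

\smallskip
\textit{Step 1: moments of $V_n$.} By Lemma~\ref{moment}, all moments of $V_n$ are bounded and the odd ones tend to zero. In $\E V_n^{2l}$ we may keep only the $K$-paired tuples, at a cost of $O(K^{1-\alpha})+o(1)$. For fixed $K$ there are $O(n^l)$ of them.

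For such tuples, (F1) shows that the joint law of the $\zeta_{i_a}$ is within $o(1)$, in total variation and uniformly, of the product of the laws of the pairs. The product $\prod_af_n(\zeta_{i_a})$ has bounded second moment under both laws, so its expectation factorizes over the pairs up to $o(1)$. Since $|\E f_n(\zeta_i)f_n(\zeta_j)|\le C(1+|i-j|)^{-\alpha}$, the restrictions on the pairs can then be removed from the factorized sum at the same cost. Letting $K\to\infty$ gives
\[
\E V_n^{2l}=(2l-1)!!\,(\E V_n^2)^l+o(1).
\]

\textit{Step 2: polynomials in $Y_n$ and $U_n$.} In Steps 2 and 3, multiple integrals are taken over the Hilbert space spanned by the $\xi_i$. If $\kappa D=1$, then $Y_n=\mathcal I_\kappa(y_n)$ with $y_n=(n\ell_n)^{-1/2}\sum_i\phi(i/n)\xi_i^{\otimes\kappa}$; otherwise put $y_n=0$. Write $\rho_{ab}=|\rho(i_a-i_b)|$. For $\kappa D=1$ and $1\le u<\kappa$,
\[
\|y_n\otimes_uy_n\|^2\le\frac C{n^2\ell_n^2}\sum_{i_1,\dots,i_4}\rho_{12}^u\rho_{13}^{\kappa-u}\rho_{34}^u\rho_{24}^{\kappa-u}\le C\,\frac{n\rho(n)^\kappa}{\ell_n}\longrightarrow0 .
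\]
Here the sum over $i_1$ is at most $\ell_n$ by H\"older's inequality. The sums over $i_2$ and $i_3$ are $O(n\rho(n)^{\kappa-u})$ and $O(n\rho(n)^u)$, and we used \eqref{kar}. If $Y_n$ and $U_n$ are both present, then $\kappa\ge2$, and also
\[
\|y_n\otimes_1U_n\|^2\le\|y_n\otimes_{\kappa-1}y_n\|\,\|U_n\|^2\to0 .
\]

Let $\Xi_n^{j,l}=\mathcal I_{j\kappa+l}(y_n^{\otimes j}\otimes U_n^{\otimes l})$. The product formula gives
\[
Y_n\Xi_n^{j,l}=\Xi_n^{j+1,l}+j\Var(Y_n)\,\Xi_n^{j-1,l}+o_{L^2}(1),
\]
because every other term contains one of the vanishing contractions. This is the recursion for the polynomials $H_j(x;v)=v^{j/2}H_j(x/\sqrt v)$, where $H_j(x;0)=x^j$. By induction and hypercontractivity,
\begin{equation}\label{wick}
\Xi_n^{j,l}=H_j(Y_n;\Var Y_n)\,H_l(U_n;\Var U_n)+o_{L^2}(1).
\end{equation}

\textit{Step 3: mixed moments.} Let $d=j\kappa+l\ge1$. We claim that $\E(V_n^k\Xi_n^{j,l})\to0$. This is trivial for $k=0$. For $k\ge1$, fix $\mathbf i$, and let $\mathsf P$ be the projection on the span of $\xi_{i_1},\dots,\xi_{i_k}$. By (F1), $\|\mathsf P\xi_s\|\le C\max_a|\rho(s-i_a)|$. Hence, uniformly in $\mathbf i$ and whenever the respective variable is present,
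\[
\|\mathsf P^{\otimes\kappa}y_n\|\le C(\ell_n/n)^{1/2}=o(n^{-\kappa D'/2}),\qquad \|\mathsf PU_n\|\le C\rho(n)^{1/2}=o(n^{-D'/2}).
\]
The conditional expectation of $\Xi_n^{j,l}$ given $\zeta_{i_1},\dots,\zeta_{i_k}$ is obtained by applying $\mathsf P^{\otimes d}$ to its kernel. It is therefore a polynomial of degree at most $d$ in the distinct $\xi_{i_a}$, with $L^2$-norm $o(n^{-dD'/2})$. By (F1), its coefficients are also $o(n^{-dD'/2})$.

Consider a monomial $\prod_a\xi_{i_a}^{d_a}$ with $\sum_ad_a\le d$. The function $x^{d_a}f_n(x,y)$ is orthogonal to $H_q$ for $q<M-d_a$. Lemma~\ref{moment}(a) thus gives
\[
\Bigl|\E\prod_a\xi_{i_a}^{d_a}f_n(\zeta_{i_a})\Bigr|\le C\prod_at_a^{(M-d_a)_+}\le Cn^{dD'/2}\prod_at_a^M .
\]
Summation over $\mathbf i$, using Lemma~\ref{moment}(b), proves the claim.

By Step 1, \eqref{wick} and the claim, along any subsequence on which the three variances converge, all joint moments of $(V_n,Y_n,U_n)$ converge to those of independent centred normal variables.

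\smallskip
\textit{Step 4: conclusion.} We have
\[
\int\phi\,dB_n=\frac{\sqrt n}{s_n}V_n+\frac{\hat g_n\sqrt{n\ell_n}}{s_n}Y_n .
\]
Both coefficients are bounded. This follows from $s_n^2\ge n/C_\beta$ and, if $\ell_n\to\infty$, from
\[
s_n^2\ge\hat g_n^2\Var\sum_{i\le n}H_\kappa(\xi_i)=(1+o(1))\,\kappa!\,\hat g_n^2\,n\ell_n .
\]
The variables $V_n$ and $Y_n$ are uncorrelated, and
\[
\frac1n\sum_i\phi(\tfrac in)\phi(\tfrac{i+k}n)=\int\phi^2+O\Bigl(\frac{|k|+1}n\Bigr).
\]
It follows that each of $\Var V_n$ and $\Var Y_n$ equals $\int\phi^2$ times a factor not depending on $\phi$, up to $o(1)$. For $Y_n$ the error is $O(n\rho(n)^\kappa/\ell_n)$. Since $\Var B_n(1)=1$, we get $\Var\int\phi\,dB_n\to\int\phi^2$. Moreover,
\[
\E\Sigma_I(f_n)^4\le C|I|^2,\qquad \hat g_n^4\E\Sigma_I(H_\kappa)^4\le C\hat g_n^4\,(|I|\ell_n)^2,
\]
by Lemma~\ref{moment} and hypercontractivity. So $(B_n)$ is tight. In every subsequential joint limit, $\tilde B$ is thus a Brownian motion, independent of $Z_1$ if $N\ge1$.

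It remains to note that each $Z_q$ is a function of $(Z_1(\lambda))_{\lambda\le1}$. Let $\mathcal K\subset L^2(\mathbb R)$ be the closed span of the kernels of these variables. If $e\perp\mathcal K$, then $\int\varphi_se=0$ for almost every $s\in[0,1]$. By Fubini's theorem and symmetry, $\int_0^\lambda\varphi_s^{\otimes q}ds$ lies in $\mathcal K^{\otimes q}$, as required.
\hfill$\Box$

\bigskip
Let $C_0[0,1]$ be the space of continuous functions vanishing at $0$ and $1$. Let $\mathcal O$ be the set of its elements that are not a multiple of any $\Lambda_\lambda$. The map $\lambda\mapsto\Lambda_\lambda$ is continuous from $[0,1]$ to $L^2[0,1]$. Hence, for $w\in\mathcal O$, the denominators of $\Psi_\lambda(w)$ are bounded away from zero and the supremum defining $\Psi(w)$ is attained. It follows that $\mathcal O$ is open and that $\Psi$ is locally Lipschitz on $\mathcal O$.

The next proof uses the stratification method of \citet{DLS98}. For the absolute continuity of the finite-dimensional distributions of a Hermite process, see \citet{LNNT25}.

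\begin{Lem}\label{density}
Let $\bc\in\mathcal C$, let $w_0\in C_0[0,1]$ be Lipschitz, and put $W=W^{\bc}+w_0$. Then $W\in\mathcal O$ almost surely, and $\Psi(W)$ has a density.
\end{Lem}

\textit{Proof of Lemma \ref{density}.}
We use the theorem of \citet{Sh80} that a non-constant element of a finite sum of Wiener chaoses has a density.

\smallskip
\textit{Step 1: roughness.} For $1\le p\le N$, choose $\gamma_p$ strictly between $1-pD/2$ and $1-(p-1)D/2$. The processes $Z_0,\dots,Z_{p-1}$ are $\gamma_p$-H\"older. On the other hand, self-similarity and $P(Z_p(1)=0)=0$ imply that $u^{-\gamma_p}|Z_p(s+u)-Z_p(s)|\to\infty$ in probability as $u\downarrow0$. Looking at the largest $p$ with $x_p\ne0$, we obtain the following statement. Almost surely, for all rational $s\in(0,1)$ and all real $x_0,\dots,x_N$,
\begin{equation}\label{rough}
\sum_{p=0}^Nx_p\bigl(Z_p(s+u)-Z_p(s)\bigr)=O(u)\ \text{ as }u\downarrow0\quad\Longrightarrow\quad x_1=\dots=x_N=0 .
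\end{equation}
If the sum is $o(u)$, then $x_0=0$ as well.

Put $A_p=\sum_qc_{pq}Z_q(1)$. If $c_*=0$, antisymmetry gives some $p\ge1$ for which not all $c_{pq}$ vanish, and then $A_p\ne0$ almost surely. By \eqref{rough}, $W=\sum_pA_pZ_p+w_0$ is Lipschitz on no interval. If $c_*>0$, the same conclusion holds because, given the $Z_q$, the increment $W(s+u)-W(s)$ is normal with variance $c_*^2u(1-u)$. Antisymmetry also gives $W(1)=0$. Hence $W\in\mathcal O$ and $\Psi(W)>0$ almost surely.

\smallskip
\textit{Step 2: shifts.} Consider the following countable family of flows $(\Theta_t)_{t\in\mathbb R}$ on the space of paths $\omega=(Z_1,\dots,Z_N,B)$, indexed by $j\ge1$. If $c_*>0$, the flow adds $t\sin(\pi j\,\cdot)$ to $B$. If $c_*=0$, put $\psi(s)=\psi_j(s)=s^{j+(1-D)/2}$, and let the flow act by
\[
Z_q\longmapsto\sum_{i=0}^q\binom qit^i\int_0^{\,\cdot}\psi^i\,dZ_{q-i}.
\]
Integrals of $C^1$ functions are defined pathwise, by integration by parts. The group property follows from the binomial theorem. The second flow results from shifting the white noise by $te_j$, where $e_j$ is the multiple of $x^j1_{[0,1]}(x)$ for which $\int\varphi_se_j=\psi_j(s)$ on $[0,1]$. In both cases the Cameron--Martin theorem shows that $\Theta_t\omega$ and $\omega$ have equivalent laws. The path $W(\Theta_t\omega)$ is a polynomial in $t$, and we write $\dot W$ for its derivative at $t=0$.

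Let $E\subset\mathbb R$ be a Borel null set. Let $\mathcal N$ be the Borel set of paths $\omega$ such that $W(\omega)\in\mathcal O$, $\Psi(W(\omega))\in E$, and $t\mapsto\Psi(W(\Theta_t\omega))$ does not have derivative zero at $t=0$. A locally Lipschitz function of one variable has derivative zero almost everywhere on the preimage of a null set. Hence $\{t:\Theta_t\omega\in\mathcal N\}$ is a null set for every $\omega$. Fubini's theorem and the equivalence of laws give $P(\mathcal N)=0$.

Let $\lambda$ maximize $\Psi_\lambda(W)$. Then $W(\lambda)\ne0$, so $0<\lambda<1$. Along each flow, $\Psi-\Psi_\lambda$ is non-negative and vanishes at $t=0$. Thus, almost surely on $\{\Psi(W)\in E\}$, the derivative of $\log\Psi_\lambda$ at $t=0$ vanishes for every $j$. With $V=W-W(\lambda)\Lambda_\lambda\ne0$, this reads
\begin{equation}\label{crit}
0=\frac{\dot W(\lambda)}{W(\lambda)}-\frac{\langle V,\dot W-\dot W(\lambda)\Lambda_\lambda\rangle}{\|V\|^2}=\int\dot W\,d\nu .
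\end{equation}
Here $\nu$ is the sum of a point mass at $\lambda$ and the measure $-\|V\|^{-2}V(s)\,ds$. It does not depend on $j$.

\smallskip
\textit{Step 3: \eqref{crit} cannot hold for all $j$.} If $c_*>0$, it says that all sine coefficients of $\nu$ vanish. This contradicts $V\ne0$.

If $c_*=0$, then
\[
\dot W(s)=\sum_{p,q}c_{pq}\Bigl(pZ_q(1)\int_0^s\psi\,dZ_{p-1}+qZ_p(s)\int_0^1\psi\,dZ_{q-1}\Bigr),
\]
which is linear and continuous in $\psi\in C^1[0,1]$. Every $C^1$ function with compact support in $(0,1)\setminus\{\lambda\}$ lies in the closed span of the $\psi_j$: divide it by $\psi_1$ and approximate by polynomials. For such $\psi$, \eqref{crit} therefore gives
\[
\sum_{p=1}^N\int\psi\chi_p\,dZ_{p-1}=0,\qquad \chi_p(s)=p\Bigl(A_p\,\nu((s,1])+\sum_qc_{qp}\int Z_q\,d\nu\Bigr).
\]
The $\chi_p$ are $C^1$ away from $\lambda$. So the continuous function $\sum_p\int^s\chi_p\,dZ_{p-1}$ has distributional derivative zero, and is constant, on either side of $\lambda$. For rational $s\ne\lambda$, integration by parts yields
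\[
\sum_{p=1}^N\chi_p(s)\bigl(Z_{p-1}(s+u)-Z_{p-1}(s)\bigr)=-\sum_{p=1}^N\int_s^{s+u}\chi_p'(x)\bigl(Z_{p-1}(s+u)-Z_{p-1}(x)\bigr)dx=o(u).
\]
By \eqref{rough} and continuity, every $\chi_p$ vanishes away from $\lambda$. But $\chi_p'=pA_pV/\|V\|^2$, and $A_p\ne0$ for some $p\ge1$. This contradiction shows that $P(\Psi(W)\in E)=0$.
\hfill$\Box$

\bigskip
\textit{Proof of Theorem \ref{main}.}
Let $G_n\in\mathcal G_\beta$, and suppose that $\bc_n\to\bc$ along a subsequence. Apply Lemma~\ref{expansion} with $\Delta=0$, $I=\{1,\dots,k\}$ and $I'=\{k+1,\dots,n\}$. We have $v_0=-u_0=g$, and $\sum_{p,q}a_{pq}\Sigma_I(H_p)\Sigma_I(H_q)/(p!\,q!)=0$ by antisymmetry. Hence, uniformly in $\lambda$,
\[
W_n(\lambda)=\sum_{p,q=0}^N\frac{a_{pq}}{p!\,q!}\rho(n)^{\frac{p+q}2}Z_{n,p}(\lambda)Z_{n,q}(1)-\frac{s_n}n\bigl(B_n(\lambda)-Z_{n,0}(\lambda)B_n(1)\bigr)+O_P(n^{-\frac12-\gamma}).
\]
Since $b_n\ge(C_\beta n)^{-1/2}$, Lemma~\ref{clt} and the symmetry of $B$ give $W_n/b_n\dto W^{\bc}$.

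As in \citet{B16}, we express $T_n$ through this process. Antisymmetry of $h$ gives $\sum_{i\le t}(R_i-\frac{n+1}2)=-W_{t,n}$. Consequently
\begin{equation}\label{repr}
T_{k,n}=|W_{k,n}|\Big/\Bigl\{\frac1n\sum_{t=1}^n\bigl(W_{t,n}-\Lambda_{k/n}(\tfrac tn)W_{k,n}\bigr)^2\Bigr\}^{1/2}.
\end{equation}
The functions $\Lambda_\lambda$ are bounded by $1$ and have total variation at most $2$. So, if $W_n/b_n\to w\in\mathcal O$ uniformly, the rescaled Riemann sums in \eqref{repr} approximate the corresponding integrals uniformly in $k$, and $T_n\to\Psi(w)$. By Lemma~\ref{density} and Skorokhod's representation theorem, $T_n\dto\Psi(W^{\bc})$, and the limit has a density.

Also $\Psi(\W_n)=\Psi(W^{\bc_n})\to\Psi(W^{\bc})$ almost surely. By P\'olya's theorem, the Kolmogorov distance between $T_n$ and $\Psi(\W_n)$ tends to zero along the subsequence. Uniformity now follows by the subsequence argument familiar from \citet{AG10}. If it failed, there would be $G_n\in\mathcal G_\beta$ and a subsequence along which this distance stays away from zero. Since $\mathcal C$ is compact, $\bc_n$ converges along a further subsequence, a contradiction.
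\hfill$\Box$

\bigskip
\textit{Proof of Corollary \ref{fixed}.}
By Theorem~\ref{main}, it suffices to compare the coefficients in \eqref{approx}. If $rD<1$, then $s_n/n=O(n^{-1/2+\epsilon})=o(\rho(n)^{r/2})$, which gives (i).

If $rD>1$, all coefficients in the double sum are $o(n^{-1/2})$, hence $o(s_n/n)$. If $rD=1$ and $a_{r0}\ne0$, then $r=\kappa$, and $n\ell_n=O(s_n^2)$ by Step 4 in the proof of Lemma~\ref{clt}. So $\rho(n)^{r/2}=o(s_n/n)$ by \eqref{kar}. This gives (ii).

In case (iii), $W^*\ne0$ and $g$ is orthogonal to $H_0,\dots,H_r$. By (F2), $s_n^2/n$ converges, and the limit is positive by Lemma~\ref{clt}. The assertion follows from $\sqrt n\rho(n)^{r/2}\sim L(n)^{r/2}$.
\hfill$\Box$

\bigskip
\textit{Proof of Theorem \ref{power}.}
Take sequences $G_n\in\mathcal G_\beta$ and $\Delta=\Delta_n$, and write $\theta_n=\theta(\Delta_n)$ and $k^*=\lfloor n\tau\rfloor$. Let $W_n^0$ be the Wilcoxon process of the noise. For $k=\lfloor n\lambda\rfloor$,
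\[
W_n(\lambda)-W_n^0(\lambda)=n^{-2}\sum_{i\le\min\{k,k^*\}}\ \sum_{j>\max\{k,k^*\}}(h_\Delta-h_0)(\zeta_i,\zeta_j).
\]
The kernel $h_\Delta-h_0$ has constant sign, is bounded by $1$ in absolute value, and has mean $\theta_n$. Its norm in $L^p(\pi\otimes\pi)$ is therefore at most $|\theta_n|^{1/p}$. It follows that
\[
|a_{pq}(\Delta)-a_{pq}|\le C_\epsilon|\theta_n|^{1-\epsilon},\qquad \|u_\Delta-u_0\|_2+\|v_\Delta-v_0\|_2\le2|\theta_n|^{1/2}.
\]
Apply Lemma~\ref{expansion} to both kernels, and use \eqref{max}. The term $p=q=0$ is $\theta_n(\delta_\tau+O(1/n))$. The other terms are, uniformly in $\lambda$,
\[
O_P\bigl(|\theta_n|^{1-\epsilon}n^{-D/2+2\epsilon}+|\theta_n|^{1/2}n^{-1/2+\epsilon}+n^{-1/2-\gamma}\bigr).
\]
Put $\bar\theta_n=|\theta_n|+n^{-1/2}$. Then $|\theta_n|^{1-\epsilon}\le\bar\theta_nn^{\epsilon/2}$ and $|\theta_n|^{1/2}\le\bar\theta_nn^{1/4}$. For small $\epsilon$ we obtain
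\[
W_n=W_n^0+\theta_n\delta_\tau+o_P(|\theta_n|+b_n).
\]

Passing to a subsequence, assume that $\bc_n\to\bc$ and $\theta_n/b_n\to c_0\in[-\infty,\infty]$. If $c_0$ is finite, the argument for Theorem~\ref{main} shows that $T_n$ and $\Psi(\W_n+\theta_n\delta_\tau)$ both converge in distribution to $\Psi(W^{\bc}+c_0\delta_\tau)$. By Lemma~\ref{density}, this limit is finite and has a density.

If $c_0$ is infinite, then $W_n/\theta_n\to\delta_\tau$ uniformly, in probability. At $k=k^*$, the rescaled numerator in \eqref{repr} tends to $\tau(1-\tau)$, and the denominator tends to zero because $\delta_\tau=\delta_\tau(\tau)\Lambda_\tau$. So $T_n\to\infty$ in probability, and likewise $\Psi(\W_n+\theta_n\delta_\tau)\to\infty$. Both assertions follow by the subsequence argument.
\hfill$\Box$

\bigskip
\textit{Proof of Theorem \ref{real}.}
The polynomials $H_0,\dots,H_K$ are linearly independent on $[0,1]$. So there are bounded functions $e_1,\dots,e_K$ with $\E e_p(\xi)H_q(\xi)=1_{\{p=q\}}$ for $0\le q\le K$. Put $v=(\sum_p\|e_p\|_\infty)^{-1}$.

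We first construct a piecewise linear loop $\Gamma:[0,1]\to\mathbb R^K$, starting and ending at $0$, such that, with $\Gamma_0(u)=u$,
\[
\Gamma_1\not\equiv0,\qquad\max_{1\le p\le K}|\Gamma_p'|\le v,\qquad\int\Gamma_p\,d\Gamma_q=\tilde a_{pq}\quad(p+q\ge1).
\]
Divide $[0,1]$ into $\binom K2+K+1$ equal time slots, in each of which the loop leaves the origin and returns to it.
\begin{itemize}
\item For each pair $1\le p<q\le K$, traverse a suitably oriented square of side $|\tilde a_{pq}|^{1/2}$ in the $(p,q)$-plane. This fixes $\int\Gamma_p\,d\Gamma_q$.
\item For each $p\geq1$, move along the $p$-th axis and back, with the height chosen so that $\int_0^1\Gamma_p(u)\,du=\tilde a_{p0}$. This encloses no area.
\item In the last slot, let $\Gamma_1$ make two opposite excursions of equal size at speed $v$. This changes none of the integrals.
\end{itemize}
The remaining integrals are determined by antisymmetry. The speeds in the first two steps are $O(\epsilon_K^{1/2})$, hence at most $v$ for small $\epsilon_K$.

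Let $P_1,P_2,\dots$ be the finitely many intervals of linearity of $\Gamma$. The functions
\[
w_l=|P_l|\Bigl(1+\sum_{p=1}^K\Gamma_p'|_{P_l}\,e_p\Bigr)
\]
are non-negative, and they sum to one because the loop is closed. Lyapunov's convexity theorem, in the form of \citet{DWW51}, states that such weights can be replaced by the indicators of a partition without changing finitely many integrals against a non-atomic measure. So there is a partition $(E_l)$ of $\mathbb R$ with
\[
\E\bigl(1_{E_l}(\xi)H_q(\xi)\bigr)=\E\bigl(w_l(\xi)H_q(\xi)\bigr)=\int_{P_l}\Gamma_q',\qquad0\le q\le K .
\]
Apply the same theorem repeatedly with weights $\frac12,\frac12$. This assigns nested sets $E_P$ to the dyadic subintervals $P$ of each $P_l$, with $\E(1_{E_P}(\xi)H_q(\xi))=\int_P\Gamma_q'$.

Let $U(x)$ be the point to which the intervals $P$ with $x\in E_P$ shrink. Then $U(\xi)$ is uniform on $(0,1)$, and
\[
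\E\bigl(H_q(\xi)1_{\{U(\xi)\le u\}}\bigr)=\Gamma_q(u),\qquad0\le q\le K .
\]
Take $G=F^{-1}\circ U$. Its marginal distribution is $F$, and $J_q=\Gamma_q\circ F$. Hence $m=1$ and $a_{pq}=\int\Gamma_p\,d\Gamma_q=\tilde a_{pq}$ for $p+q\ge1$. Also $a_{00}=0=\tilde a_{00}$.
\hfill$\Box$

\bigskip
\textit{Proof of Corollary \ref{size}.}
By Lemma~\ref{density}, the map $\bc\mapsto P(\Psi(W^{\bc})>x)$ is continuous, so the maximum is attained. If $p+q>N$, then $(p+q)D>1$ and $\rho(n)^{(p+q)/2}=o(n^{-1/2})$. The $a_{pq}$ are bounded uniformly in $G$, so for any $G_n\in\mathcal G_\beta$ all limit points of $\bc_n$ lie in $\mathcal C_0$. Theorem~\ref{main} gives the upper bound.

For the lower bound, it suffices by continuity to consider $\bc\in\mathcal C_0$ with $c_*>0$. Put
\[
\tilde a^{(n)}_{pq}=\frac{p!\,q!\,c_{pq}}{c_*\sqrt{12n}}\,\rho(n)^{-\frac{p+q}2}\quad\text{for }p+q\le N,
\]
and $\tilde a^{(n)}_{pq}=0$ otherwise. These arrays tend to zero, so Theorem~\ref{real} applies to them with $K=K_n$, provided that $K_n\to\infty$ slowly enough. For the resulting $G_n$, the function $Qg$ is orthogonal to $H_0,\dots,H_{K_n}$, and $\|Qg\|_2^2\to1/12$. By (F2), $s_n^2\sim n/12$. Hence $\bc_n\to\bc$, and Theorem~\ref{main} gives $P(T_n>x)\to P(\Psi(W^{\bc})>x)$.
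\hfill$\Box$

\end{document}
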